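# The Optimal Cost of Delay in Reinforcement Learning with Composite and Partially Anonymous Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the additive cost of delay in average-reward Markov Decision Processes (MDPs) with delayed, composite, and partially anonymous rewards. For $S$ states, $A$ actions and delay parameter $d$, Mondal and Aggarwal (2023) placed this cost between $d$ and $d(SA)^3$. We show that it equals $dA$ up to logarithmic factors. Every algorithm suffers regret $\tilde\Omega(\min\{T,dA\})$ in $T$ steps, even with known transitions and a known, bounded delay profile. Conversely, a new algorithm has expected regret $\tilde O(\sqrt{DSAT}+dA+D^3S^2A)$ on MDPs of diameter at most $D$, assuming only that the mean delay is at most $d$. Thus the delay term does not grow with the number of states. This depends on the anonymity being partial: under full anonymity we prove a lower bound of $\tilde\Omega(\min\{T,dSA\})$.

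## 1 Introduction

In many applications of reinforcement learning (RL), a decision pays off in instalments, and instalments from different decisions are recorded together. A retailer, for example, may know each day's revenue in each product category without knowing which earlier promotion produced it. Mondal and Aggarwal (2023) modelled this by an MDP with delayed, composite, and *partially anonymous* rewards. Arriving reward is labelled with the state in which it was earned, but not with the action or the time.

Their algorithm DUCRL2 has regret $\tilde O(DS\sqrt{AT}+d(SA)^3)$, and they note the lower bound $\Omega(\sqrt{DSAT}+d)$. The coefficient of $d$ measures how many delay periods must pass before learning succeeds, so it decides what is feasible when feedback is slow. We determine this coefficient.

### 1.1 The Challenge and Our Contribution

A natural guess is $SA$. To measure an action through anonymous feedback, one repeats it for longer than the delay, and there are $SA$ state-action pairs. Partial anonymity does provide $S$ separate feedback channels, but it is unclear how to use them at the same time. A single deterministic policy may visit very few states. Alternating between policies visits more, but the actions taken on the way to one state then contaminate the channels of the others.

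We prove that the guess is a valid lower bound in two neighbouring models, and that it is too large by a factor of $S$ in the partially anonymous model.

| Feedback model | Delay term | Result |
|---|---|---|
| Partially anonymous | $\tilde\Theta(dA)$ | Theorems 1(a) and 2 |
| Fully anonymous | $\tilde\Omega(dSA)$ | Theorem 1(b) |
| Partially anonymous, with only the backlog bounded by $d$ | $\Omega(dSA)$ | Proposition 1 |

The *backlog* is the reward that has been generated but has not yet arrived. The analysis of DUCRL2 uses its delay assumption only through a bound on the backlog, so no analysis of that kind can go below $dSA$.

Our lower bound uses a delay profile so smooth that $d$ steps of feedback reveal only logarithmically many linear measurements of the rewards. Our algorithm replays a list of exploratory policies with heavy-tailed multiplicities. In each well-explored state, a single policy then dominates the feedback with probability $\Omega(1/\log T)$, however the policies overlap.

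### 1.2 Relevant Literature

**Average-Reward RL without Delay:** Jaksch et al. (2010) proved the lower bound $\Omega(\sqrt{DSAT})$. Matching leading terms were obtained by Zhang and Ji (2019), Boone and Zhang (2024), and Zamir et al. (2026). Our subject is the delay term.

**Anonymous Feedback in Bandits:** Pike-Burke et al. (2018) and Garg and Akash (2019) give bounds of the form $\tilde O(\sqrt{AT}+dA)$, for aggregated and composite rewards respectively. Wang et al. (2021) treat unknown delay, and Cesa-Bianchi et al. (2022) treat adversarial losses. Theorem 1 with $S=1$ shows that the term $dA$ is necessary for composite rewards. Theorem 2 shows that an entire MDP needs no larger delay term than one bandit.

**Delayed Feedback in MDPs:** Lancewicki et al. (2022) and Howson et al. (2023) obtain additive delay terms for stochastic episodic MDPs with non-anonymous feedback. Their terms grow with $S$, but their models also delay the trajectory and are not comparable with ours. For the present model we know of no published improvement on the bounds of Mondal and Aggarwal.

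**Techniques:** The last step of our lower bound is an argument from adaptive sensing (Arias-Castro et al., 2013; Price and Woodruff, 2013). Isolating one summand by heavy-tailed scaling is the idea of precision sampling (Andoni et al., 2011). Desautels et al. (2014) inflate bonuses and treat pending measurements as completed. Risk-seeking backups for exploration appear in O'Donoghue (2021), and centring the transition error at the optimal value function follows Azar et al. (2017).

## 2 Problem Setting

The MDP has $S$ states, $A$ actions, unknown transition laws $p_{s,a}$, unknown mean rewards $r(s,a)$, and initial state $s_1$. Its diameter is at most $D$, meaning that any state can be reached from any other in expected time at most $D$. Both $D$ and $d$ are positive integers.

Playing $a_t$ in $s_t$ generates a non-negative sequence $\boldsymbol r_t(s_t,a_t)=(r_{t,\tau}(s_t,a_t))_{\tau\ge0}$, whose component $\tau$ arrives at time $t+\tau$. The learner then sees $s_{t+1}$ and, for every state $s$,
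$$x_t(s)=\sum_{u\le t} r_{u,t-u}(s_u,a_u)\,\mathbf 1(s_u=s).$$
Under *full* anonymity it sees $s_{t+1}$ and only the sum $\sum_s x_t(s)$.

**Assumption 1.** The sequences $\boldsymbol r_t(s,a)$ are independent of one another, of the transition noise, and of the learner's randomness. The total $\|\boldsymbol r_t(s,a)\|_1$ has a law on $[0,1]$ that does not depend on $t$, with mean $r(s,a)$.

**Assumption 2.** For all $t,s,a$, we have $\mathbb E\sum_\tau \tau\, r_{t,\tau}(s,a)\le d$.

In place of Assumption 2, Mondal and Aggarwal require
$$\sum_{j\ge0}\max_{s,a}\sum_{\tau\ge j}r_{t,\tau}(s,a)\le d\quad\text{almost surely, for every }t.\tag{1}$$
Call an instance *$d$-bounded* if it satisfies Assumption 1, the law of $\boldsymbol r_t(s,a)$ does not depend on $t$, and $r_{t,\tau}=0$ for $\tau\ge d$. A $d$-bounded instance satisfies (1), and (1) implies Assumption 2. We prove the lower bound for the smallest of these three classes and the upper bound for the largest. The largest includes geometric delays, which (1) excludes.

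With $\rho^*$ the optimal average reward, the regret is
$$\mathrm{Reg}(T)=T\rho^*-\sum_{t\le T}\|\boldsymbol r_t(s_t,a_t)\|_1 .$$
We write $pv=\sum_{s'}p(s')v(s')$ and $\mathrm{sp}(v)=\max v-\min v$. The positive and negative parts of $x$ are $x_+,x_-\ge0$. A tilde on $O$, $\Omega$ or $\Theta$ hides factors polylogarithmic in $D,S,A,T,d$.

## 3 HTR Algorithm

The Heavy-Tailed Replay (HTR) algorithm takes $S,A,D,d,T$ as input. Its parameters are
$$\iota=20\ln T,\quad N_0=\lceil 800D^2S\iota\rceil,\quad H=\Big\lceil\sqrt{\tfrac{DT}{SA}}\Big\rceil,\quad \eta=\min\Big\{\sqrt{\tfrac{SA}{DT}},\tfrac1{1000DS}\Big\},$$
$$\Lambda=\sum_{m=1}^{T^2}\frac1m,\quad Q=4\Lambda+20,\quad q=\frac1{24Q},\quad \gamma=\frac q8,\quad K=\Big\lceil\frac{24A\iota}{q}\Big\rceil .$$
Let $J\ge0$ be the least integer with $2^JKH\ge T$.

An *episode* of a stationary deterministic policy starts at $s_1$ and follows that policy for $H$ steps. After each episode, a fixed *homing* policy returns to $s_1$. Homing steps are not part of the episode.

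The algorithm keeps an interval $I(s,a)$ for each mean reward, with lower end $\underline r(s,a)$ and width $\varepsilon(s,a)$. It also keeps a threshold $\theta(s)$ for each state. Both change only between rounds. The *mass at $s$* of a set of steps is the sum of $\varepsilon(s,a_t)\mathbf 1(s_t=s)$ over those steps.

**Algorithm 1 (HTR).**

*Warm-up.* Run GOSPRL (Tarbouriech et al., 2021) until every pair has been tried $N_0$ times. Choose as homing policy one that minimizes the expected time to $s_1$ under the empirical transitions, and go to $s_1$. Set $I(s,a)=[0,1]$ and $\theta(s)=2H\iota$.

For each *stage* $j=0,\dots,J$, set $n=2^j$ and $L=nH$, and perform the following *round* $K$ times.

1. *Lead.* For $i=1,\dots,n$, call $s$ *open* if the earlier lead episodes of this round have mass less than $\theta(s)$ at $s$. Set
$$\tilde r(s,a)=\underline r(s,a)+17\,\varepsilon(s,a)\,\mathbf 1(s\text{ is open}).$$
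Compute a policy $\pi_i$ from (2) and run one episode of it.
2. *Replay.* Draw independent $\xi_1,\dots,\xi_n\in\{1,\dots,T^2\}$ with $\Pr(\xi_i\ge m)=1/m$, so that $\mathbb E\xi_i=\Lambda$. Run $\xi_i$ episodes of each $\pi_i$.
3. *Tail.* Run one more episode of each $\pi_i$.
4. *Update.* Apply (4) to the intervals and (5) to the thresholds.

**Planning.** Let $N(s,a)$ and $\hat p_{s,a}$ be the counts and empirical transitions from the warm-up and all previous lead episodes. Put
$$\beta(s,a)=\min\Big\{1,\frac{10\iota}{\eta N(s,a)}\Big\},\qquad \Psi_{s,a}(v)=\frac1\eta\ln\big(\hat p_{s,a}e^{\eta v}\big)+\beta(s,a).$$
The planner finds $(\tilde\rho,v)$ such that
$$\tilde\rho+v(s)=\max_a\{\tilde r(s,a)+\Psi_{s,a}(v)\}\ \text{ for all }s,\qquad \mathrm{sp}(v)\le36D,\tag{2}$$
and returns a maximizing policy. If there is no solution, it sets $v=0$ and returns any policy.

**Updating.** Suppose the round, including its homing steps, occupies the times $t_0<t\le t_1$. Let
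$$w_t=\min\{1,\ (t-t_0)/L,\ (t_1+1-t)/L\}$$
at these times, and $w_t=0$ otherwise. These weights are $1/L$-Lipschitz in $t$ and equal $1$ throughout the replay. Define
$$Y(s)=\sum_t w_tx_t(s),\qquad W(s,a)=\sum_t w_t\mathbf 1(s_t=s,a_t=a).$$
With $\nu(s)$ the number of visits to $s$ in the round, let
$$b(s)=\sqrt{\iota\nu(s)}+\frac{d\,\nu(s)}{L}+2d\sum_{u\le t_0}\frac{\mathbf 1(s_u=s)}{L+t_0-u}+\iota+2\ln t_0.\tag{3}$$
Simultaneously for all pairs with $W(s,a)>0$, and using interval arithmetic, set
$$I(s,a)\leftarrow I(s,a)\cap\frac{[Y(s)-b(s),\,Y(s)+b(s)]-\sum_{a'\ne a}W(s,a')I(s,a')}{W(s,a)}.\tag{4}$$
If the intersection is empty, keep the old interval. Finally, let $B(s)$ be $2b(s)$ plus the number of homing steps taken from $s$ in the round, and set
$$\theta(s)\leftarrow\max\{2H\iota,\ e^{-\gamma}\theta(s),\ 3B(s)\}.\tag{5}$$
The threshold thus tracks the disturbance that a measurement at $s$ must overcome.

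## 4 Regret Analysis

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $S,d,T\ge1$, $A\ge10$ and $D\ge2\log_AS$.

(a) Under partial anonymity, for every algorithm there is a $d$-bounded instance with
$$\mathbb E\,\mathrm{Reg}(T)\ge c\min\Big\{T,\frac{dA}{\ln^2(dA)}\Big\}.$$

(b) Under full anonymity, for every algorithm there is a $d$-bounded instance with
$$\mathbb E\,\mathrm{Reg}(T)\ge c\min\Big\{T,\frac{dSA}{\ln^2(dSA)}\Big\}.$$

In these instances the transitions are deterministic and known. The unknown part of every reward is spread over time by one known profile.

**Theorem 2.** Under partial anonymity and Assumptions 1 and 2, HTR satisfies
$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\big(\sqrt{DSAT}+dA+D^3S^2A\big).$$

Jaksch et al. (2010, Theorem 5) show that, even without delay, the minimax regret is at least $0.015\sqrt{DSAT}$ whenever $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$. Also, $D^3S^2A\le\sqrt{DSAT}$ when $T\ge D^5S^3A$. Together with the two theorems, this gives the following.

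**Corollary 1.** Let $S,A\ge10$, $D\ge20\log_AS$ and $T\ge D^5S^3A$. For every $d\ge1$, the minimax expected regret under partial anonymity is
$$\tilde\Theta\big(\min\{T,\ \sqrt{DSAT}+dA\}\big).$$
The rate is the same for $d$-bounded instances, under condition (1), and under Assumption 2.

The next result shows that a bound on the backlog cannot replace Assumption 2.

**Proposition 1.** Take the parameters of Theorem 1. Suppose arrival times may depend on the learner's past actions, subject only to the backlog never exceeding $d$. Then every algorithm has worst-case expected regret $\Omega(\min\{T,dSA\})$ under partial anonymity.

### 4.1 Proof Sketch of Theorems 1 and 2

Steps 1 and 2 concern the lower bound, and Steps 3 to 6 the upper bound. Complete proofs are in the appendices.

**Step 1:** We spread rewards by a convolution of logarithmically many uniform distributions. On blocks of $\Theta(d)$ steps, this profile is almost a low-degree polynomial. Hence $T$ steps of feedback can be simulated with $\tilde O(T/d)$ linear queries.

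**Step 2:** We plant one good action among $n$ actions with Gaussian means. Finding it takes $\tilde\Omega(n)$ queries. One feedback channel can carry $n=\Theta(A)$ candidates under partial anonymity and $n=\Theta(SA)$ under full anonymity.

**Step 3:** Each round of HTR gives one linear measurement per state, with error $b(s)$. The delay terms in (3) are linear in the visits to $s$. In expectation they therefore sum to $\tilde O(d)$ over *all* states.

**Step 4:** If a state reaches its threshold, then with probability at least $q$ the replays of one policy dominate its mass. Unless the threshold was too low, (4) then halves one of its intervals. Each state has only $\tilde O(A)$ halvings available, so it stays open in at least half the rounds of each stage.

**Step 5:** The reward $\tilde r$ is pessimistic at states that have reached their threshold, which pushes the learner to other states while feedback is pending. The factor $17$ creates enough surplus optimism in each stage to pay for the pessimism in the next.

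**Step 6:** The bonus collected in a round is of the order of the sum of the thresholds, and delay contributes $\tilde O(d)$ per round to this sum. There are $\tilde O(A)$ rounds, which gives the term $dA$.

### 4.2 Limitation

HTR needs $T$ and upper bounds on $d$ and $D$, and its guarantee is in expectation. We have not optimized logarithmic factors or analysed the computational cost of (2). Because of the warm-up term, the bound of Mondal and Aggarwal can be smaller than ours when $T<D^4S^2A$. For full anonymity we prove only a lower bound on the delay term.

## 5 Conclusion

Under partial anonymity, the delay term $d(SA)^3$ can be reduced to $dA$, and no further except by logarithmic factors. State labels let a learner test actions in all states concurrently, even though the dynamics couple those tests. Without the labels, the delay term is larger by a factor $\tilde\Omega(S)$. Its exact order in that case remains open, as does the optimal dependence on an unknown $d$.

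## Appendix A: Proofs of Theorem 1 and Proposition 1

Notation introduced in this appendix is local to it.

### A.1 The instances

The states are the residues modulo $S$. Let $b=\lfloor A/2\rfloor\ge\sqrt A$. Action $j\in\{0,\dots,b-1\}$ moves $s$ to $bs+j$, as in a de Bruijn graph. The other $\lceil A/2\rceil$ actions, called *loops*, keep the state fixed. The diameter is at most $\lceil\log_bS\rceil\le D$.

For part (a), the *arms* are the $n=\lceil A/2\rceil$ loops at state $0$. For part (b), they are all $n=S\lceil A/2\rceil$ loops. In both cases all arms report to the same feedback channel. Put
$$k=\lceil3\log_2(4dn)\rceil,\qquad T_*=\frac{dn}{51200\,k\ln(128n)}.$$

Let $f$ be a probability distribution on $\{0,\dots,d-1\}$. Given a vector $\alpha\in[0,1/2]^n$ indexed by the arms, set $\alpha(s,a)=0$ on all other pairs. Define
$$r_{t,\tau}(s,a)=\alpha(s,a)f(\tau)+\zeta_{t,\tau}(s,a),\qquad 0\le\tau<d,$$
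where the $\zeta$'s are independent and uniform on $[0,1/(2d)]$. Later components are zero. This instance is $d$-bounded, with $r=1/4+\alpha$ and $\rho^*=\max r$.

### A.2 Reduction to linear queries

A *query* is a vector $y\in\mathbb R^n$, and its answer is $\langle y,\alpha\rangle$.

**Lemma 1.** There is a choice of $f$ with the following property. For every learner, there is a randomized procedure that makes at most $100kT_*/d$ adaptive queries and, for every $\alpha\in[0,1/2]^n$, reproduces the law of the first $\lfloor T_*\rfloor+1$ state-action pairs within total variation $1/64$.

*Proof.* These pairs depend only on the feedback up to time $\lfloor T_*\rfloor$. If $d<100k$, take $f(0)=1$ and query the played coordinate at each step.

Suppose $d\ge100k$. Let $m=\lfloor d/50\rfloor\ge d/100$ and $\ell=\lfloor d/(2k)\rfloor\ge d/(4k)$. Let $f$ be the law of $m+U_1+\dots+U_k$, where the $U_i$ are independent and uniform on $\{0,\dots,\ell-1\}$. Then $f$ is supported in $[m,d-m]$. The first difference of each uniform law has $\ell_1$ norm $2/\ell$, so the $k$-th differences of $f$ are at most $(2/\ell)^k$ in absolute value.

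Split time into blocks of $m$ steps. For each $t$ and each block, define $u\mapsto\tilde f(t,u)$ on that block as the polynomial of degree less than $k$ that agrees with $f(t-u)$ at the block's first $k$ points. Newton's remainder formula, with $\partial$ the forward difference, is
$$F(j)-\sum_{i<k}\binom ji\partial^iF(0)=\sum_{i=0}^{j-k}\binom{j-1-i}{k-1}\partial^kF(i).$$
The coefficients on the right sum to $\binom jk$. Hence
$$|\tilde f(t,u)-f(t-u)|\le\binom mk\Big(\frac2\ell\Big)^k\le\Big(\frac{2em}{k\ell}\Big)^k\le\Big(\frac{8e}{50}\Big)^k\le2^{-k}.$$
If $\tilde f(t,\cdot)$ is not identically zero on a block, then some $u$ in that block has $t-u\in[m,d-m]$. Every $u$ in the block then has $1\le t-u\le d-1$. In particular, the block ends before time $t$.

Form a surrogate environment by replacing $f(\tau)$ with $\tilde f(u+\tau,u)$ in the definition of $r_{u,\tau}$. This shifts each component of an arm by at most $2^{-k-1}$, which changes its law by at most $d2^{-k}$ in total variation. At most $ndT_*\le n^2d^2$ components with $u\le T_*$ are affected. The two reward arrays up to time $T_*$ are therefore within total variation $n^2d^32^{-k}\le1/64$, and so are the resulting trajectories.

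In the surrogate, the feedback at time $t$ is noise, which the procedure can sample itself, plus $\sum_u\tilde f(t,u)\alpha(s_u,a_u)$ on the arms' channel. This sum is a known linear combination of the quantities
$$\sum_{u\in\text{block}}u^j\alpha(s_u,a_u),\qquad 0\le j<k,$$
over completed blocks. Each quantity is one query, so $kT_*/m\le100kT_*/d$ queries suffice. ∎

### A.3 Proof of Theorem 1

Extend the learner arbitrarily to all real-valued feedback, so that the procedure of Lemma 1 is defined for all $\alpha\in\mathbb R^n$. Let
$$R=\lfloor100kT_*/d\rfloor\le \frac{n}{512\ln(128n)}.$$
By Gram–Schmidt and padding, we may assume that the procedure makes exactly $R$ orthonormal queries $y_1,\dots,y_R$.

Let $G$ be a standard Gaussian vector in $\mathbb R^n$, and let $\sigma^{-2}=512\ln(128n)$. Under $P_0$, set $\alpha=\frac18\mathbf 1+\sigma G$. Under $P_i$, add $1/4$ to coordinate $i$.

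Given the procedure's randomness and the earlier answers, $\langle y_j,G\rangle$ is standard normal, because $y_j$ is orthogonal to the earlier queries. The chain rule, applied to the laws of the transcript, gives
$$\frac1n\sum_{i=1}^n\mathrm{KL}(P_0\|P_i)=\frac1n\sum_{i=1}^n\frac{\mathbb E_0\sum_jy_j(i)^2}{32\sigma^2}=\frac{R}{32\sigma^2n}\le\frac1{32}.$$

Let $T'=\min\{T,\lfloor T_*\rfloor+1\}$, and let $F_i$ be the fraction of the first $T'$ steps spent on arm $i$. Since $\sum_iF_i\le1$, the inequalities of Pinsker and Jensen yield
$$\frac1n\sum_i\mathbb E_iF_i\le\frac1n+\frac18\le\frac58 .$$

The event $\sigma\|G\|_\infty\le1/16$ fails with probability at most $2n\exp(-1/(512\sigma^2))=1/64$. On this event, under $P_i$, we have $\alpha\in[0,1/2]^n$ and arm $i$ beats every other pair by at least $1/8$. Hence, for some $i$ and some fixed $\alpha$ with these two properties, the procedure has $\mathbb E(1-F_i)\ge3/8-1/64$.

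By Lemma 1, the learner has $\mathbb E(1-F_i)\ge3/8-2/64>1/3$ on that instance. No step has negative expected regret, since $\rho^*=\max r$. Therefore
$$\mathbb E\,\mathrm{Reg}(T)\ge T'/24\ge\min\{T,T_*\}/24.$$
Substituting the two values of $n$ proves (a) and (b). ∎

### A.4 Proof of Proposition 1

Use the same transitions, with $n=S\lceil A/2\rceil\ge5$ loops. In instance $i$, loop $i$ pays $1$ and every other pair pays $0$. The rewards of the first $d$ plays of loop $i$ arrive after time $T$, and later rewards arrive at once. The backlog never exceeds $d$.

Let $T'=\min\{T,\lfloor dn/2\rfloor\}$. Fix the learner's randomness and run it for $T'$ steps on zero feedback. At least half of the loops are played at most $2T'/n\le d$ times. For each such loop $i$, the run on instance $i$ is identical, and its regret is at least $T'-2T'/n\ge3T'/5$. Averaging over $i$ and the learner's randomness gives expected regret at least $3T'/10$ on some instance. ∎

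## Appendix B: Proof of Theorem 2

### B.1 Preliminaries

Tarbouriech et al. (2021, Theorem 1) prove the following. In an MDP of diameter at most $D$, with probability at least $1-\delta$, GOSPRL collects $N_0$ samples of every pair within $\tilde O(DSAN_0+D^{3/2}S^2A)$ steps, where the dependence on $1/\delta$ is logarithmic. Let $T_0=\tilde O(D^3S^2A)$ be this bound for $\delta=T^{-10}$.

The regret is at most $T$, so we may assume that $T$ exceeds $T_0$, $D^2S^2A$ and a large absolute constant. Then $D\le H\le T$ and $n\le T$. There are $K(J+1)=\tilde O(A)$ rounds. They contain $M=K(2^{J+1}-1)$ lead episodes and $\bar T=MH$ lead steps, where
$$T\le\bar T\le4T+KH=\tilde O(T),\qquad T+\bar T\le T^2,\qquad DM+SAH=\tilde O(\sqrt{DSAT}).\tag{6}$$
For the analysis, let the algorithm complete its schedule even after time $T$.

We use the standard fact that the optimality equation has a solution $h$ with span at most $D$. Normalize it so that $-D\le h\le0$. The gaps
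$$\Delta(s,a)=\rho^*+h(s)-r(s,a)-p_{s,a}h$$
lie in $[0,D+1]$ and vanish on some deterministic policy $\pi^*$. Let $\mu^*$ be a stationary distribution of $\pi^*$. Write $\Delta_t=\Delta(s_t,a_t)$, and let $V_{s,a}(\cdot)$ denote variance under $p_{s,a}$. Telescoping $h$ gives
$$\mathbb E\,\mathrm{Reg}(T)\le D+\mathbb E\sum_{t\le T}\Delta_t.\tag{7}$$
Likewise, by optional stopping, the expected sum of gaps between two stopping times is at most $D$ plus the expected time between them.

Let $X_1,\dots,X_m\in[0,1]$ be adapted, with conditional means $\bar X_i$. Each of the inequalities
$$\sum X_i\le2\sum\bar X_i+\lambda,\qquad \sum\bar X_i\le2\sum X_i+2\lambda\tag{8}$$
fails with probability at most $e^{-\lambda}$. This follows from Markov's inequality and the conditional bounds $\mathbb Ee^{X_i}\le e^{2\bar X_i}$ and $\mathbb Ee^{-X_i}\le e^{-\bar X_i/2}$.

By Bernstein's inequality, outside an event of probability $O(T^3e^{-\iota})$, every pair, every $s'$ and every count $N\le T^2$ satisfy
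$$|\hat p(s')-p(s')|\le\sqrt{\frac{2p(s')\iota}N}+\frac\iota N,\qquad|(\hat p-p)h|\le\sqrt{\frac{2V(h)\iota}N}+\frac{D\iota}N.\tag{9}$$
Here the index $(s,a)$ is suppressed. For $N\ge N_0$, the first inequality implies
$$\|\hat p-p\|_1\le\sqrt{2S\iota/N}+S\iota/N\le\frac1{18D}.\tag{10}$$

Suppose (10) holds, and a policy has expected hitting times $U\le2D$ to some target under one of the two kernels. Under the other kernel, $U$ falls by at least $17/18$ in expectation at each step before the target is reached. The hitting times therefore grow by a factor of at most $18/17$. It follows that $\hat p$ has diameter at most $18D/17\le2D$, and that homing takes expected time at most $(18/17)^2D\le2D$.

Let $\mathcal W$ be the event that GOSPRL stops within $T_0$ steps and that (10) holds for all pairs at that time. Statements about rounds below are made on $\mathcal W$, where all rounds end almost surely.

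### B.2 Validity of the intervals

**Lemma 2.** Outside an event of probability $O(T^3e^{-\iota})$, every round and every state satisfy
$$\Big|Y(s)-\sum_aW(s,a)r(s,a)\Big|\le b(s).\tag{11}$$
In that case $r(s,a)\in I(s,a)$ at all times.

*Proof.* We have
$$Y(s)=\sum_{u\le t_1}\mathbf 1(s_u=s)\,y_u,\qquad y_u=\sum_\tau w_{u+\tau}r_{u,\tau}(s_u,a_u)\in[0,1].$$

First consider $u>t_0$. The actions of a round do not depend on rewards generated in that round. Conditionally on the history up to $t_0$ and on the round's state-action sequence, these $y_u$ are therefore independent. The Lipschitz property of $w$ and Assumption 2 place the conditional mean of $y_u$ within $d/L$ of $w_ur(s_u,a_u)$. By Hoeffding's inequality, with probability at least $1-2e^{-2\iota}$, these steps contribute an error of at most $\sqrt{\iota\nu(s)}+d\nu(s)/L$.

Now consider $u\le t_0$. Here
$$w_{u+\tau}\le\min\Big\{1,\frac{(\tau-(t_0-u))_+}{L}\Big\}\le\min\Big\{1,\frac{\tau}{L+t_0-u}\Big\}.$$
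Thus $0\le\mathbf 1(s_u=s)y_u\le X_u$, where
$$X_u=\mathbf 1(s_u=s)\sum_\tau r_{u,\tau}(s_u,a_u)\min\Big\{1,\frac\tau{L+t_0-u}\Big\}\in[0,1].$$
Fix deterministic values of $t_0$ and $L$. Given the trajectory up to $(s_u,a_u)$ and all earlier reward sequences, the mean of $X_u$ is at most $d\,\mathbf 1(s_u=s)/(L+t_0-u)$. By (8) with $\lambda=\iota+2\ln t_0$, the sum $\sum_{u\le t_0}X_u$ is at most the last three terms of (3), except with probability $e^{-\iota}/t_0^2$.

A union bound over states, rounds, all $t_0\ge1$ and the $J+1$ values of $L$ proves (11). The last claim follows from (4) by induction. ∎

### B.3 Every state is often open

Fix a round and a state $s$. All masses in this subsection are at $s$. Let $z_i$ be the expected mass of an episode of $\pi_i$, let $Z=\sum_iz_i$, and let $\hat Z$ be the realized mass of the lead episodes. Each episode has mass at most $H$. By (8), except with probability $e^{-\iota}$,
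$$\hat Z\le2Z+H\iota.\tag{12}$$

We say that in this round the state $s$ is:

- *closed* if $\hat Z\ge\theta(s)$;
- *ready* if $\theta(s)\le\hat Z\le4Z$;
- *isolated* if it is ready and, for some $i$, the $\xi_i$ replay episodes of $\pi_i$ have mass at least $QZ$, while all other replay episodes and all tail episodes together have mass at most $2(\Lambda+1)Z$.

A state that is not closed was open in every lead episode of the round. Since $\theta(s)\ge2H\iota$, a closed state satisfying (12) is ready, and a ready state has $Z\ge H$.

**Lemma 3.** Given the history up to the end of the lead, a ready state is isolated with probability at least $q$.

*Proof.* Let $E_i$ be the event that index $i$ witnesses isolation. These events are disjoint, because $Q>2(\Lambda+1)$. Every episode starts at $s_1$, so the two requirements in $E_i$ are conditionally independent. The mass in the second requirement has mean at most $(\Lambda+1)Z$. By Markov's inequality, that requirement holds with probability at least $1/2$.

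Suppose $z_i\ge Z/(2n)$, and put $m_i=\lceil2QZ/z_i\rceil$. Then $m_i\le3QZ/z_i\le6Qn\le T^2$, so
$$\Pr(\xi_i\ge m_i)\ge \frac{z_i}{3QZ}.$$
The mass of $m_i$ independent episodes of $\pi_i$ has mean $m_iz_i\ge2QZ$ and variance at most $Hm_iz_i$. By Chebyshev's inequality, it is below $QZ$ with probability at most $4H/(m_iz_i)\le2/Q\le1/2$. Hence $\Pr(E_i)\ge z_i/(12QZ)$.

The indices with $z_i\ge Z/(2n)$ account for at least half of $Z$. Summing over them gives $1/(24Q)=q$. ∎

Apply the second inequality of (8) to the $K$ rounds of a stage. For each state, except with probability $e^{-\iota}$,
$$q\cdot\#\{\text{ready rounds}\}\le2\cdot\#\{\text{isolated rounds}\}+2\iota.\tag{13}$$
Let $\mathcal G$ be the event that $\mathcal W$ and all instances of (9), (11), (12) and (13) hold. A union bound gives $\Pr(\mathcal G)\ge1-T^{-9}$.

**Lemma 4.** On $\mathcal G$, each state is closed in at most $K/2$ rounds of each stage.

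*Proof.* Fix a state $s$ and a stage. We count two kinds of isolated rounds.

First suppose $B(s)\le\theta(s)$. Let $i$ witness isolation, and put $a=\pi_i(s)$. Since $w=1$ during the replay, $W(s,a)\varepsilon(s,a)\ge QZ$. Any other action at $s$ was taken during homing, the lead, another index's replay, or the tail. Therefore
$$2b(s)+\sum_{a'\ne a}W(s,a')\varepsilon(s,a')\le B(s)+\hat Z+2(\Lambda+1)Z\le(2\Lambda+10)Z=\frac{QZ}2 .$$
So (4) at least halves $\varepsilon(s,a)$. Before this update, $\varepsilon(s,a)\ge QZ/(T^2H)\ge T^{-2}$. Widths start at $1$ and never increase, so there are at most $A(2\log_2T+1)\le A\iota$ such rounds.

Next let $m$ be the number of isolated rounds in the stage with $B(s)>\theta(s)$. Each of them at least triples the threshold, and every other round multiplies it by at least $e^{-\gamma}$. If $m\ge1$, then in the last of these rounds
$$3^{m-1}e^{-\gamma K}\le\theta(s)\le\hat Z\le T^2.$$
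Thus $m\le\iota+\gamma K$.

Closed rounds are ready on $\mathcal G$. By (13), their number is at most
$$\frac2q(A\iota+2\iota+\gamma K)\le\frac{6A\iota}q+\frac K4\le\frac K2.\qquad∎$$

### B.4 Regret bound on the lead episodes

For each lead episode, define
$$\Xi=\sum_s\mu^*(s)\Big[4(\tilde r-r)_--\tfrac12(\tilde r-r)_+\Big](s,\pi^*(s)).$$
Let $\kappa=4S\eta$. Let $g$ be $v-h$ shifted to have minimum zero, and put $\phi=g+2\kappa g^2$. These functions are determined before the episode starts. They always satisfy $\mathrm{sp}(g)\le37D$, $\kappa\,\mathrm{sp}(g)\le0.148$ and $\mathrm{sp}(\phi)\le48D$.

**Lemma 5.** On $\mathcal G$, equation (2) is solvable in every lead episode. Moreover, every pair $(s,a)$ chosen by that episode's policy satisfies
$$\Delta(s,a)\le\Xi+2(\tilde r-r)_+(s,a)+8\eta V_{s,a}(h)+6\beta(s,a)+\big(p_{s,a}\phi-\phi(s)\big).\tag{14}$$

The proof is in Appendix C. We now sum the five terms on the right over all lead steps. In this subsection, expectations are conditional on $\mathcal W$. Every term of (14) is $O(D)$ in absolute value, so the complement of $\mathcal G$ contributes $O(D\bar TT^{-9})=O(1)$.

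**First term.** Work on $\mathcal G$ and fix $s$. Let $\varepsilon_j$ be the width of $I(s,\pi^*(s))$ at the start of stage $j$, and let $\varepsilon_{J+1}$ be its final width. At this pair, $\tilde r-r\ge-\varepsilon_j$ throughout stage $j$. In the rounds where $s$ is not closed, $\tilde r-r\ge16\varepsilon_{j+1}$. By Lemma 4, the bracket in $\Xi$, summed over the lead steps of the stage, is at most
$$2^jH\cdot\frac K2\,(4\varepsilon_j-8\varepsilon_{j+1})=2KH\,(2^j\varepsilon_j-2^{j+1}\varepsilon_{j+1}).$$
This telescopes over $j$. Averaging over $\mu^*$, the first term sums to at most $2KH=\tilde O(\sqrt{DSAT})$.

**Second term.** On $\mathcal G$ we have $(\tilde r-r)_+\le17\varepsilon\,\mathbf 1(s\text{ is open})$. In round $k$, the lead mass collected at $s$ while it is open is at most $\theta_k(s)+H$. By (5),
$$\theta_k(s)\le2H\iota+3\sum_{l<k}e^{-\gamma(k-1-l)}B_l(s).$$
Since $1/\gamma=O(\ln T)$, the second term sums to $\tilde O\big(SAH+\sum_k\sum_sB_k(s)\big)$.

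The length $\ell$ of a round satisfies $\mathbb E\ell\le(\Lambda+2)n(H+2D)\le3(\Lambda+2)L$. Its expected number of homing steps is at most $2Dn(\Lambda+2)$. Only one state is visited at each time, so (3) gives
$$\sum_sb(s)\le\sqrt{\iota S\ell}+\frac{d\ell}L+2d(1+\ln t_0)+S(\iota+2\ln t_0).$$
Also $\mathbb E\ln t_0\le\ln\mathbb Et_0=O(\ln T)$. Thus
$$\mathbb E\sum_sB(s)=\tilde O(\sqrt{SL}+d+S+Dn).$$
Over the $\tilde O(A)$ rounds, the values of $L$ sum to $\bar T$ and those of $n$ sum to $M$. By Cauchy–Schwarz and (6), the expected sum of the second term is $\tilde O(\sqrt{DSAT}+dA)$.

**Third term.** Since $-D\le h\le0$ and $p_{s,a}h-h(s)\le1$,
$$V_{s,a}(h)=p_{s,a}(h^2)-h(s)^2+\big(p_{s,a}h-h(s)\big)\,\big|p_{s,a}h+h(s)\big|\le p_{s,a}(h^2)-h(s)^2+2D.$$
The expected sum of these variances over an episode is at most $D^2+2DH\le3DH$. The third term therefore contributes at most $24\eta D\bar T=\tilde O(\sqrt{DSAT})$.

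**Fourth term.** At the $m$-th lead visit to a pair, the count used by the planner is at least $m-H$. Hence $\beta\le20\iota/(\eta m)$ when $m\ge2H$. The fourth term sums to
$$\tilde O(SAH+SA/\eta)=\tilde O(\sqrt{DSAT}+DS^2A).$$

**Fifth term.** It telescopes in expectation within each episode, so it contributes at most $48DM=\tilde O(\sqrt{DSAT})$.

Altogether,
$$\mathbb E\Big[\sum_{t\text{ in lead episodes}}\Delta_t\ \Big|\ \mathcal W\Big]=\tilde O\big(\sqrt{DSAT}+dA+DS^2A\big).\tag{15}$$

### B.5 Obtaining the total regret

We bound the right side of (7). The first $T_0$ steps contribute at most $T_0+D$. The complement of $\mathcal W$ contributes at most $(D+1)T\cdot T^{-9}$.

On $\mathcal W$, every remaining step belongs to an episode or to homing. Gaps are non-negative, so we may sum them over the whole schedule. The conditional expected gap sum of an episode depends only on its policy, and $\xi_i$ is drawn independently with mean $\Lambda$. All episodes together therefore contribute at most $\Lambda+2$ times (15).

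Finally, there are $(\Lambda+2)M+1$ homing trips in expectation. Each has conditional expected gap sum at most $3D$. Adding these contributions and using (6) gives
$$\mathbb E\,\mathrm{Reg}(T)=\tilde O(\sqrt{DSAT}+dA+D^3S^2A).\qquad∎$$

## Appendix C: Proof of Lemma 5

**Solvability.** Let $\mathcal Lv$ denote the right side of the equation in (2). The operator $\mathcal L$ is monotone and commutes with adding constants, so it is non-expansive in the supremum norm. For each $\lambda\in(0,1)$ there is therefore a vector $u$ with $u=\lambda\mathcal Lu$.

We have $0\le\tilde r+\beta\le18$, so $\min u\le\mathcal Lu\le18+\max u$. Evaluating at a minimizer and a maximizer of $u$ gives
$$0\le\mathcal Lu-u=(1/\lambda-1)u\le18.$$
By Jensen's inequality, $u(s)+18\ge\mathcal Lu(s)\ge\hat p_{s,a}u$ for all pairs. Follow a policy that reaches a maximizer of $u$ in expected time at most $2D$ under $\hat p$. Optional stopping gives $\mathrm{sp}(u)\le36D$. Now let $\lambda\uparrow1$ along a sequence on which $u-\min u$ and $(1/\lambda-1)\min u$ converge. The limits solve (2).

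**Accuracy of the backup.** Fix a pair and suppress its index. We claim that
$$pv-\kappa V(g)\le\Psi(v)\le pv+\kappa V(g)+4\eta V(h)+3\beta.\tag{16}$$

Put $y=\iota/(\eta N)$. Apply the first part of (9) to $(\hat p-p)g=(\hat p-p)(g-pg)$ and use Cauchy–Schwarz:
$$|(\hat p-p)g|\le\sqrt{2S\eta V(g)y}+37DS\eta y.$$
Up to a constant, $v=h+g$. The second part of (9), the AM–GM inequality and $DS\eta\le10^{-3}$ then give
$$|(\hat p-p)v|\le\frac\eta{16}V(h)+S\eta V(g)+9y.\tag{17}$$
By (10), we also have $|(\hat p-p)v|\le1$.

Let $\hat V$ denote variance under $\hat p$, and set $\Gamma=\eta^{-1}\ln(\hat pe^{\eta v})-\hat pv$. For $|x|\le1/2$ we have $1+x+x^2/3\le e^x\le1+x+x^2$. Taking $x=\eta(v-\hat pv)$ gives
$$\frac\eta4\hat V(v)\le\Gamma\le\eta\hat V(v).$$
By (9), $p/2-2\iota/N\le\hat p\le3p/2+2\iota/N$ entrywise. A variance is the least mean squared distance to a constant, so
$$\tfrac12V(v)-\chi\le\hat V(v)\le\tfrac32V(v)+\chi,\qquad\chi=\frac{2S\iota(36D)^2}{N}.$$
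The choices of $\eta$ and $N_0$ give $\eta\chi\le\min\{1,y\}$. Using $\frac12V(h)-V(g)\le V(v)\le2V(h)+2V(g)$, we obtain
$$\max\Big\{0,\ \frac\eta{16}V(h)-\frac\eta8V(g)-y\Big\}\le\Gamma\le3\eta V(h)+3\eta V(g)+\min\{1,y\}.\tag{18}$$
Recall that $\Psi(v)=\hat pv+\Gamma+\beta$. If $\beta=10y$, then (16) follows from (17) and (18). If $\beta=1$, it follows from $|(\hat p-p)v|\le1$ and (18).

**Absorbing the variance of $g$.** Define $\omega(s,a)=1+2\kappa(p_{s,a}g+g(s))\in[1,2]$. Expanding $\phi$ gives
$$p\phi-\phi(s)=\omega\,(pg-g(s))+2\kappa V(g)\ge\omega\,\big(pg-g(s)+\kappa V(g)\big).\tag{19}$$
The same construction applied to $\max g-g$ yields a function $\phi'$ and weights $\omega'\in[1,2]$ with
$$p\phi'-\phi'(s)\ge\omega'\big(g(s)-pg+\kappa V(g)\big).\tag{20}$$

**The optimal policy.** Let $\delta=\tilde\rho-\rho^*$. At $a=\pi^*(s)$, equation (2), the lower bound in (16) and $\Delta=0$ imply
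$$\tilde r-r-\delta\le g(s)-pg+\kappa V(g).$$
Multiply by $\omega'$, apply (20), and average over $\mu^*$. The terms in $\phi'$ cancel by stationarity. Let $P_+$ and $P_-$ be the $\mu^*$-averages of $(\tilde r-r)_+$ and $(\tilde r-r)_-$ along $\pi^*$. Then
$$\delta\ge\frac{\sum_s\mu^*\omega'(\tilde r-r)}{\sum_s\mu^*\omega'}\ge\tfrac12P_+-2P_-.$$
Hence $-\omega\delta\le4P_--\frac12P_+=\Xi$ for every $\omega\in[1,2]$.

**The played policy.** At a maximizing action in (2), the upper bound in (16) implies
$$\Delta\le-\delta+(\tilde r-r)+4\eta V(h)+3\beta+\big(pg-g(s)+\kappa V(g)\big).$$
Multiply by $\omega\in[1,2]$, and use $\Delta\le\omega\Delta$, the bound $-\omega\delta\le\Xi$, and (19). This gives (14). ∎
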